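\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=27mm]{geometry}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\hw}{\hat{w}}
\newcommand{\hatt}{\hat{t}}
\newcommand{\Dmin}{D_{\min}}

\begin{document}

\title{An elementary proof of the conditions for Perfect Learning and of the
learning curves of Ising perceptrons with stochastic examples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By a replica calculation, Uezu classified the learning of a stochastic rule by
an Ising perceptron in terms of an exponent $\delta$, which describes the rule
near its decision boundary. Perfect Learning sets in discontinuously for
$\delta<1/2$. The excess error decays exponentially for $\delta=1/2$, and as a
power with a logarithmic correction for $\delta>1/2$. We prove this
classification without replicas, at every positive temperature and for the
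minimum-error algorithm, including the decay rate and the amplitude of the
power law. The proof rests on two matching bounds on the training energy.
\end{abstract}

\section{Introduction}

A perceptron with $N$ Ising weights can identify a noiseless teacher exactly
from $p=\alpha N$ examples at a finite $\alpha$ \cite{Gy,STS}. This is called
Perfect Learning (PL). Uezu \cite{U} asked when it survives noise. For a teacher
whose mean output vanishes like $|u|^{\delta}$ at distance $u$ from the decision
boundary, he found that the borderline is $\delta=1/2$, and he obtained the
learning curves for $\delta\ge1/2$. His derivation is an asymptotic analysis of
the saddle point equations under the replica symmetric (RS) and the one-step
replica symmetry breaking (1RSB) ansatz.

Upper bounds on learning curves can be had by counting the students at each
distance from the teacher. This was done by Haussler, Kearns, Seung and Tishby
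\cite{HKST} and by Seung \cite{S}, whose annealed bounds already show three
regimes. Such bounds cannot exclude PL, and they do not show that a learning
curve is attained. Replica formulas have been proved for Bayes-optimal learning
\cite{BKMMZ} and for the Ising perceptron with random patterns \cite{OA}, but we
know of no earlier proof of Uezu's classification.

Here we give a short proof in which the free energy is never evaluated. Among
the students with a small fraction $t$ of wrong weights, the lowest energy per
weight, measured from that of the teacher, turns out to be
\[
 \alpha\, b\, t^{(1+\delta)/2}-\sqrt{\alpha}\,\kappa\, t^{3/4}\sqrt{\ln(1/t)}
\]
to leading order in each term, with explicit constants $b$ and $\kappa$. The two
powers of $t$ coincide at $\delta=1/2$, and minimizing over $t$ gives the
learning curves.

The model is set up in \S2, and the two bounds on the energy are proved in \S3.
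We deduce the conditions for PL in \S4 and the learning curves in \S5. In \S6 the
results are collected as a theorem and compared with earlier work. Two short
derivations are placed in the appendices.

\section{Formulation}

The teacher $w^o$ and the students $w$ belong to $\{-1,1\}^N$. There are
$p=\lfloor\alpha N\rfloor$ independent examples $(x^\mu,r_\mu)$. The input $x$ is
uniform on the sphere of radius $\sqrt N$, and the output $r=\pm1$ equals $+1$
with probability $(1+P(u^o))/2$, where $u^o=x\cdot w^o/\sqrt N$. As in \cite{U},
$P$ is odd and non-decreasing, and
\begin{equation}\label{P}
 P(u)\simeq a\,u^{\delta}\quad(u\downarrow0),\qquad a>0,\quad\delta\ge0 ,
\end{equation}
where $\simeq$ means that the ratio tends to 1. The rule is \emph{deterministic}
if $P(u)=1$ for all $u>0$.

Let $e_\mu(w)$ be 1 if $r_\mu\,x^\mu\cdot w\le0$ and 0 otherwise. The energy is
$E(w)=\sum_\mu e_\mu(w)$ and the generalization error is
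$\epsilon_g(w)=\Ex\,e_1(w)$. We put
\[
 \Delta\epsilon_g(w)=\epsilon_g(w)-\epsilon_g(w^o),\qquad
 D(w)=E(w)-E(w^o),\qquad \Dmin=\min_w D(w)\le0 .
\]
The \emph{Gibbs algorithm} at temperature $T=1/\beta\in(0,\infty)$ draws a
student $\hw$ with probability proportional to $e^{-\beta E(w)}$. The
\emph{minimum-error algorithm} ($T\to+0$) draws $\hw$ uniformly from the
minimizers of $E$. We treat these two together unless we say otherwise. Following
\cite{U}, we reserve ``$T=0$'' for the algorithm which draws uniformly from
$\{E=0\}$ and fails if this set is empty.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to
1 as $N\to\infty$ at fixed $\alpha$. \emph{PL holds at $\alpha$} if $\hw=w^o$
w.h.p. We fix an arbitrary $\alpha_0\in(0,1)$ and take $\alpha\ge\alpha_0$. The
positive constants $c,C$ depend only on $P$, $T$ and $\alpha_0$, and may change
from line to line.

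\subsection{Shells around the teacher}

By symmetry we may take $w^o=(1,\dots,1)$. Let $t=t(w)$ be the fraction of
negative weights of $w$, so that the overlap with the teacher is $R=1-2t$, and let
$\hatt=t(\hw)$. The shell $W_k$ consists of the students with $t=k/N$. With
$\ell=\ell(t)=\ln(e/t)\ge1$ we have
\begin{equation}\label{count}
 |W_k|\le e^{k\ell(k/N)},\qquad
 \sum_{k=1}^N e^{-k\sqrt{\ell(k/N)}}\to0\quad(N\to\infty).
\end{equation}
The sum vanishes because its $k$-th term tends to 0 and is at most $e^{-k}$.

Two students which differ at $\tau N$ sites make an angle $2\arcsin\sqrt\tau$.
They disagree on an input with probability equal to this angle divided by $\pi$.
Hence
\begin{equation}\label{dist}
 \frac2\pi\sqrt\tau\ \le\ \Ex\,[e_\mu(w)-e_\mu(w')]^2\ \le\
 \frac2\pi\sqrt\tau\,(1+\tau).
\end{equation}
An integration in the plane of $w$ and $w^o$ (Appendix A) shows that
$\Delta\epsilon_g(w)=(1+o(1))A(t)$ as $N\to\infty$, uniformly in $w\ne w^o$. Here
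$A$ is continuous on $(0,1]$ and
\begin{equation}\label{A}
 A(t)\ge c\,t^{\gamma},\qquad A(t)\simeq b\,t^{\gamma}\quad(t\to0),
\end{equation}
\[
 \gamma=\frac{1+\delta}2,\qquad
 b=\sqrt{\frac2\pi}\,\frac{2^{\delta}s}{\gamma},\qquad
 s=\frac{a}{\sqrt{2\pi}}\int_0^\infty y^{1+\delta}e^{-y^2/2}\,dy .
\]
The fluctuations of the energy will be described by
\[
 B(t)=\kappa\,t^{3/4}\sqrt{\ell(t)},\qquad \kappa^2=\frac{2\sqrt2}{\pi},
\]
with relative errors $\eta(t)=C\ell(t)^{-1/4}$. Since $t^{1/8}\ell^{3/4}$ is
bounded and $\alpha\ge\alpha_0$,
\begin{equation}\label{small}
 t\,\ell(t)\le t^{7/8}\ell(t)\le\eta(t)\sqrt\alpha\,B(t).
\end{equation}

\subsection{Elementary inequalities}

We use three textbook facts (see, e.g., \cite{BLM}).
\begin{itemize}
\item \emph{Bernstein's inequality.} If $Y_1,\dots,Y_p$ are independent and
centred, $|Y_\mu|\le2$ and $\Ex Y_\mu^2\le v$, then
$\Prob(\sum_\mu Y_\mu\le-\sqrt{2pvy}-y)\le e^{-y}$ for $y>0$.
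\item \emph{The Efron--Stein inequality.} A function of $p$ independent variables
which changes by at most $h$ when one of them is replaced has variance at most
$ph^2/2$.
\item The expected maximum of $n$ independent standard Gaussian variables is at
least $\sqrt{2\ln n}-C$.
\end{itemize}
We also need the following remark. Let $\langle\cdot\rangle$ be the average for a
probability measure on a finite set, let $|Y_w-Y_{w'}|\le1$ for all $w,w'$, and put
$\psi(z)=\ln\langle e^{zY}\rangle$. Then
\begin{equation}\label{tilt}
 e^{-z}\psi''(0)\le\psi''(z)\le e^{z}\psi''(0)\qquad(z\ge0).
\end{equation}
Indeed $\psi''(z)=\min_m\langle\rho\,(Y-m)^2\rangle$, where the density
$\rho=e^{zY}/\langle e^{zY}\rangle$ lies between $e^{-z}$ and $e^z$.

\section{Bounds on the energy}

\subsection{Lower bound}

Let $k\ge1$ and $t=k/N$, and let $\bar e_\mu$ be the average of $e_\mu(w)$ over
$W_k$. We separate the part of the energy which is common to the whole shell:
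\begin{equation}\label{split}
 D(w)=\sum_\mu[e_\mu(w)-\bar e_\mu]+\sum_\mu[\bar e_\mu-e_\mu(w^o)] .
\end{equation}
By permutation symmetry, a term of the first sum is centred and has the same
variance $v$ for all $w\in W_k$. Averaging over $w$, we see that $v$ is half the
average of $\Ex[e_\mu(w)-e_\mu(w')]^2$ over $w,w'\in W_k$. Such pairs have
$\tau\le2t$, so (\ref{dist}) gives
\[
 v\le\tfrac12\kappa^2\sqrt t\,(1+2t).
\]
A term of the second sum has mean $\Delta\epsilon_g(w)$. Its variance is at most
$C\sqrt t$, by (\ref{dist}) and Jensen's inequality.

Apply Bernstein's inequality to the first sum with $y=k(\ell+\sqrt\ell)$, for each
$w\in W_k$. Apply it to the centred second sum with $y=k\sqrt\ell$, once for each
shell. By (\ref{count}) the total probability of failure tends to 0. The two
square root terms are at most
\[
 N\sqrt\alpha\,B(t)\sqrt{(1+2t)(1+\ell^{-1/2})}
 \qquad\mbox{and}\qquad N\eta(t)\sqrt\alpha\,B(t),
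\]
and the terms linear in $y$ are covered by (\ref{small}). Thus, w.h.p., every
$w\neq w^o$ satisfies
\begin{equation}\label{all}
 D(w)/N\ge(1-o(1))\,\alpha A(t)-(1+\eta(t))\sqrt\alpha\,B(t).
\end{equation}

The Gibbs probability of $w$ is at most $e^{-\beta(D(w)-\Dmin)}$. So, by
(\ref{count}), the students $w\ne w^o$ with $D(w)>\Dmin+2TNt\ell(t)$ have total
probability $o(1)$. The minimum-error algorithm has $D(\hw)=\Dmin$ exactly. Using
(\ref{small}) again, we conclude that w.h.p.\ either $\hw=w^o$ or
\begin{equation}\label{lower}
 (1-o(1))\,\alpha A(\hatt)-(1+\eta(\hatt))\sqrt\alpha\,B(\hatt)\ \le\ \Dmin/N .
\end{equation}
As $\Dmin\le0$ and $A(t)\ge ct^\gamma$, it follows that w.h.p.
\begin{equation}\label{alt}
 \hw=w^o\qquad\mbox{or}\qquad \alpha\le C\,\hatt^{\,1/2-\delta}\,\ell(\hatt).
\end{equation}

\subsection{Upper bound}

We now show that for each fixed $t\in(0,1)$, w.h.p.,
\begin{equation}\label{upper}
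 \Dmin/N\ \le\ \alpha A(t)-(1-\eta(t))\sqrt\alpha\,B(t).
\end{equation}
The idea is to compare the energy on a shell with that of spins in independent
random fields. We use the following inequality, which is proved in Appendix B.

\medskip\noindent
{\bf Lemma.} {\it Let $W$ be a finite set. Let $X^1,\dots,X^p$ be independent
copies of a centred random vector $(X_w)_{w\in W}$ with $|X_w-X_{w'}|\le1$. Let $G$
be a centred Gaussian vector with $\Ex(G_w-G_{w'})^2\le\Ex(X_w-X_{w'})^2$ for all
$w,w'$. Then, for $0<\lambda\le1$,}
\[
 \Ex\max_w\sum_\mu X^\mu_w\ \ge\ e^{-\lambda}\sqrt p\ \Ex\max_wG_w
 -\frac{\ln|W|}{\lambda}.
\]

Take $W=W_k$ with $k=\lfloor tN\rfloor$, and put
\[
 X_w^\mu=\epsilon_g(w)-e_\mu(w),\qquad
 G_w=\sigma\sum_{i:\,w_i=-1}g_i,\qquad \sigma^2=\frac{\kappa^2}{2N\sqrt t},
\]
where the $g_i$ are independent standard Gaussian variables. If $w,w'\in W_k$
differ at $\tau N$ sites, then $\tau\le2t$ and
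\[
 \Ex(G_w-G_{w'})^2=\frac2\pi\frac{\tau}{\sqrt{2t}}\le\frac2\pi\sqrt\tau .
\]
Since $\epsilon_g$ is constant on $W_k$, (\ref{dist}) shows that the Lemma applies.

Choose $k$ disjoint blocks of $\lfloor1/t\rfloor$ sites, and in each block reverse
the weight with the largest $g_i$. This gives
$\Ex\max G_w\ge\sigma k(\sqrt{2\ell(t)}-C)$. Moreover
$\sqrt p\,\sigma k\sqrt{2\ell(t)}\simeq N\sqrt\alpha\,B(t)$ as $N\to\infty$. With
$\lambda=t^{1/8}$, the Lemma and (\ref{small}) therefore yield, for large $N$,
\[
 \Ex\max_{w\in W_k}\sum_\mu X_w^\mu\ge N(1-\eta(t))\sqrt\alpha\,B(t).
\]
The left side equals $p\,\Delta\epsilon_g-\Ex\min_{W_k}D$, and
$p\,\Delta\epsilon_g\simeq N\alpha A(t)$. So $\Ex\Dmin/N$ obeys (\ref{upper}) up to
$o(1)$. Replacing one example changes $\Dmin$ by at most 2, so the variance of
$\Dmin/N$ tends to 0. This proves (\ref{upper}), after enlarging the constant in
$\eta$.

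\section{Perfect Learning}

\subsection{Conditions for existence}

\noindent(I) $0\le\delta<1/2$.

The function $t^{1/2-\delta}\ell(t)$ is bounded on $(0,1]$. For large $\alpha$ the
second alternative in (\ref{alt}) is impossible, and PL holds.

\medskip\noindent(II) $\delta\ge1/2$.

Now $A(t)/B(t)\to0$ as $t\to0$. For any $\alpha$ we can therefore choose $t$ so
that the right side of (\ref{upper}) is negative. Then w.h.p.\ the teacher is not a
minimizer, and its Gibbs probability is at most $e^{\beta\Dmin}$, which is
exponentially small. Hence $\Prob(\hw=w^o)\to0$ at every $\alpha$.

\medskip\noindent(III) $T=0$.

The teacher can be chosen only if $E(w^o)=0$, which has probability
$(1-\epsilon_g(w^o))^p$. If the rule is not deterministic, then $P\le1-c$ on an
interval $(0,u_0]$. So $\epsilon_g(w^o)=\frac12\Ex[1-P(|u^o|)]$ stays away from 0,
and there is no PL. If the rule is deterministic, then $\delta=0$ and the algorithm
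coincides with the minimum-error algorithm, so (I) applies.

\subsection{Order of the transition}

Let $\delta<1/2$, and let $\alpha_c<\infty$ be the infimum of the $\alpha$ at which
PL holds. Given the inputs, the algorithm is a transition probability $Q(w|r)$ from
$r\in\{-1,1\}^p$ to the students. The success probability is the same for all
teachers, and averaging over them gives
\[
 \Prob(\hw=w^o)\le2^{-N}\,\Ex\sum_{r}\sum_{w}Q(w|r)=2^{p-N}.
\]
Thus $\alpha_c\ge1$. Since $t^{1/2-\delta}\ell(t)\to0$ as $t\to0$, (\ref{alt}) also
gives a $t_0\in(0,1)$, the same for all $\alpha\ge\alpha_0$, such that w.h.p.
\begin{equation}\label{gap}
 \hw=w^o\qquad\mbox{or}\qquad\hatt\ge t_0 .
\end{equation}
So the overlap can reach 1 only by a jump. It remains to see that there is a single
transition point. We write $D_p$ for $D$ formed with $p$ examples, and put
$p'=\lfloor\alpha'N\rfloor$ with $\alpha'>\alpha$.

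\medskip\noindent(I) Gibbs algorithm.

Let $Z_p=\sum_{t(w)\ge t_0}e^{-\beta D_p(w)}$ and $\Phi_p=\Ex\ln Z_p$, and let
$\langle\cdot\rangle_p$ be the corresponding Gibbs average. Put
$\psi(z)=\ln\langle e^{zY}\rangle_{p-1}$ with $Y=D_{p-1}-D_p$. Then, for large $N$,
\[
 \Ex\psi(\beta)=\Phi_p-\Phi_{p-1},\qquad \Ex\psi'(0)\le-c,\qquad
 \beta\,\Ex\psi'(\beta)=-\frac\beta p\,\Ex\langle D_p\rangle_p\le\frac{\Phi_p}{p}.
\]
The second relation holds because the last example is independent of
$\langle\cdot\rangle_{p-1}$ and $\Delta\epsilon_g\ge c$ for $t\ge t_0$. The third
uses the symmetry among the examples and $-\beta D_p(w)\le\ln Z_p$. By
(\ref{tilt}), with $K=e^{2\beta}$,
\[
 \psi(\beta)-\beta\psi'(0)=\int_0^\beta(\beta-z)\psi''\,dz
 \le K\int_0^\beta z\,\psi''\,dz=K[\beta\psi'(\beta)-\psi(\beta)] .
\]
Taking expectations, we obtain for every $p\ge1$
\begin{equation}\label{step}
 (1+K)(\Phi_p-\Phi_{p-1})\le-c+K\Phi_p/p .
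\end{equation}

Suppose that $\liminf_N\Prob(\hw=w^o)>0$ at $\alpha$. The Gibbs probability of the
teacher is at most $1/Z_p$, and $\ln Z_p$ has variance $O(N)$ by the Efron--Stein
inequality. Hence $\Phi_p\le o(N)$. Since $|\Phi_j-\Phi_{j-1}|\le\beta$, induction
with (\ref{step}) gives $\Phi_j\le\Phi_{j-1}-c$ for all $j>p$ when $N$ is large.
Therefore $\Phi_{p'}\le-c(\alpha'-\alpha)N+o(N)$, and $Z_{p'}\to0$ in probability.
The Gibbs probability of $\{t\ge t_0\}$ is at most $Z_{p'}$, so by (\ref{gap}) PL
holds at $\alpha'$.

Consequently $\liminf_N\Prob(\hw=w^o)$ equals 0 for $\alpha<\alpha_c$ and 1 for
$\alpha>\alpha_c$.

\medskip\noindent(II) Minimum-error algorithm.

Let $\pi_p$ be the probability that $D_p(w)\le0$ for some $w\ne w^o$. Then
$\pi_p/2\le\Prob(\hw\ne w^o)\le\pi_p$. If $D_{p'}(w)\le0$, its $p'$ terms, which lie
in $\{0,\pm1\}$, include at least as many $-1$'s as $+1$'s. The sum of $p$ of them
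chosen at random is then non-positive with probability at least $1/2$. (Changing
the surplus $-1$'s to 0 can only raise this sum, and makes its law symmetric.)
Hence $\pi_{p'}\le2\pi_p$, and PL holds at every $\alpha>\alpha_c$.

\section{Asymptotic behaviours}

Let $\delta\ge1/2$. In this section $o(1)$ and $\simeq$ refer to the limit
$N\to\infty$ followed by $\alpha\to\infty$. For a random $Y$, the relation
$Y\simeq y(\alpha)$ means that for each $\varepsilon>0$ and each sufficiently large
$\alpha$ we have $|Y/y(\alpha)-1|\le\varepsilon$ w.h.p.

By \S4.1 we have $\hatt>0$ w.h.p., and then (\ref{alt}) gives $\hatt=o(1)$. Define
\begin{equation}\label{F}
 F_0=\Big(\frac{2\gamma b}{3\kappa}\Big)^2=\frac{4s^2\,2^{2\delta}}{9\sqrt2},\qquad
 h(t)=\frac{B(t)}{b\sqrt\alpha}
 =\frac{4\gamma}{3}\,t^{3/4}\sqrt{\frac{\ell(t)}{4F_0\alpha}} .
\end{equation}
Combine (\ref{lower}) with (\ref{upper}) and divide by $\alpha b$. For any trial
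value $t=t(\alpha)\to0$ we get, w.h.p.,
\begin{equation}\label{var}
 (1+o(1))\,\hatt^{\,\gamma}-(1+o(1))\,h(\hatt)\ \le\
 (1+o(1))\,t^{\gamma}-(1+o(1))\,h(t).
\end{equation}

\noindent(I) $\delta>1/2$.

The function $t^{1/2-\delta}\ell(t)$ decreases from $\infty$ to 1 on $(0,1]$. So for
large $\alpha$ there is a unique $t_\alpha$ with
\begin{equation}\label{ta}
 \ell(t_\alpha)=4F_0\,\alpha\,t_\alpha^{\,\delta-1/2}.
\end{equation}
Put $x=\hatt/t_\alpha$. If $x\ge1$, then (\ref{alt}) and (\ref{ta}) give
$1\le Cx^{1/2-\delta}$. Hence $x\le C$ in any case. Uniformly for $0<x\le C$,
\[
 \frac{h(xt_\alpha)}{t_\alpha^{\gamma}}
 =\frac{4\gamma}3\,x^{3/4}\sqrt{1-\frac{\ln x}{\ell(t_\alpha)}}
 =\frac{4\gamma}3\,x^{3/4}+o(1).
\]
Thus (\ref{var}) with $t=t_\alpha$ reads
\[
 \varphi(x)\le\varphi(1)+o(1),\qquad \varphi(x)=x^\gamma-\frac{4\gamma}{3}x^{3/4}.
\]
Since $\gamma>3/4$, the function $\varphi$ is strictly decreasing on $[0,1]$ and
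strictly increasing on $[1,\infty)$. Therefore $\hatt\simeq t_\alpha$. Taking
logarithms in (\ref{ta}) gives $\ell(t_\alpha)\simeq2\ln\alpha/(2\delta-1)$, and so
\[
 \Delta\epsilon_g(\hw)\simeq b\,t_\alpha^\gamma\simeq
 b\left(\frac{\ln\alpha}{2(2\delta-1)F_0\,\alpha}\right)^{\frac{1+\delta}{2\delta-1}} .
\]

\noindent(II) $\delta=1/2$.

Here $\gamma=3/4$ and $h(t)=t^{3/4}\sqrt{\ell(t)/L}$, where $L=4F_0\alpha$. Fix
$\varepsilon>0$ and choose $t$ by $\ell(t)=(1+\varepsilon)^2L$. The right side of
(\ref{var}) is then $-(\varepsilon+o(1))\,t^{3/4}$. So the left side is negative,
which gives $\ell(\hatt)\ge(1-o(1))L$.

Dropping the first term of (\ref{var}), we also get
$h(\hatt)\ge\frac{\varepsilon}{2}t^{3/4}$. For $L\ge1$, taking logarithms gives
\[
 \tfrac34\ell(\hatt)-\tfrac12\ln\ell(\hatt)\le
 \tfrac34(1+\varepsilon)^2L+\ln(2/\varepsilon).
\]
As $\varepsilon$ is arbitrary, $\ell(\hatt)\simeq L$. By (\ref{A}),
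$\ln\Delta\epsilon_g(\hw)\simeq-\frac34L=-3F_0\alpha$.

\section{Summary and Discussion}

We have proved the following for every odd non-decreasing $P$ satisfying (\ref{P}).

\medskip\noindent
{\bf Theorem.} {\it Consider the Gibbs algorithm at any $0<T<\infty$, or the
minimum-error algorithm.

\smallskip\noindent
{\bf Existence of PL.} PL holds at some finite $\alpha$ if and only if
$0\le\delta<1/2$. For $\delta\ge1/2$ we have $\Prob(\hw=w^o)\to0$ at every $\alpha$.
For the algorithm with $T=0$, PL holds at some finite $\alpha$ if and only if the
rule is deterministic.

\smallskip\noindent
{\bf Learning curves.}
\begin{enumerate}
\item For $0\le\delta<1/2$ there is an $\alpha_c\in[1,\infty)$ such that PL holds
for $\alpha>\alpha_c$ and fails for $\alpha<\alpha_c$. The transition is of first
order: for each $\alpha_0>0$ there is a $t_0>0$ such that, at every
$\alpha\ge\alpha_0$, w.h.p.\ either $R=1$ or $R\le1-2t_0$. For the Gibbs algorithm,
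$\liminf_N\Prob(\hw=w^o)$ jumps from $0$ to $1$ at $\alpha_c$.
\item For $\delta=1/2$,
\[ \Delta\epsilon_g=e^{-(3F_0+o(1))\alpha}. \]
\item For $\delta>1/2$,
\[
 \Delta\epsilon_g\simeq
 b\left(\frac{\ln\alpha}{2(2\delta-1)F_0\,\alpha}\right)^{\frac{1+\delta}{2\delta-1}}.
\]
\end{enumerate}
The limits in 2 and 3 are those of \S5. The constants $b$ and $F_0$ are given in
\S2.1 and (\ref{F}), and do not depend on $T$.}

\medskip
This is the classification of \cite{U}, with the same constant $F_0$. In \S5.2 of
that paper the 1RSB equations are reduced to
$\hat q_c=F_0\alpha e^{-2(2\delta-1)\hat q_c}$, with $t=e^{-4\hat q_c}$. This is
(\ref{ta}) with $\ln(1/t)$ in place of $\ell(t)$. The factor $2(2\delta-1)F_0$ in
our amplitude also follows from that equation, although it is omitted from the
formulas displayed after it.

For $\delta=1/2$, assumption (\ref{P}) does not determine a prefactor of the
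exponential. For example, if $P(u)=a\sqrt u\,(1+|\ln u|^{-1/8})$ for small $u>0$,
then $A(t)\ge bt^{3/4}(1+c\ell^{-1/8})$ for small $t$, and (\ref{lower}) gives
$\Delta\epsilon_g\le\exp(-3F_0\alpha-c\alpha^{7/8})$ for large $\alpha$.

The theorem concerns the student which the algorithm actually draws. We make no
claim about the RS and 1RSB saddle points themselves. In particular we do not
identify $\alpha_c$ with the value $\alpha_{max}$ at which the saddle points with
$R<1$ disappear in \cite{U}. Already for the deterministic rule, the replica theory
distinguishes such an end point from the equilibrium transition \cite{Gy,STS}. Nor
have we shown that the $\liminf$ in part 1 is a limit for all $\alpha<\alpha_c$.

The union bound over shells in \S3.1 is the method of \cite{HKST,S}, and the use of
Bernstein's inequality under a noise condition such as (\ref{P}) is standard in
statistics \cite{T,MN}. Applied directly to $D(w)$, it involves the variance
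$(2/\pi)\sqrt t$ and gives $F_0/\sqrt2$ in place of $F_0$. Part of this variance is
shared by the whole shell and cannot be exploited by choosing $w$. The
decomposition (\ref{split}) removes that part and leaves $(\sqrt2/\pi)\sqrt t$, and
\S3.2 shows that nothing more can be removed.

The Lemma is a version of the Sudakov--Fernique inequality for bounded summands.
Its proof combines Lindeberg's replacement method with the use of a log-partition
function as a smooth maximum. We take the latter from Chatterjee's proof of the
Gaussian inequality \cite{C1} and from Talagrand's comparison of Bernoulli and
Gaussian averages \cite{Ta} (see also \cite{Sh}), where bounds of the type
(\ref{tilt}) also appear. Locating an estimator through the expected optimum at
each distance from the truth is an idea used for least squares in \cite{C2}.

\appendix
\section{Derivation of the generalization error}

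On an input where $w$ and $w^o$ disagree, the error probability of $w$ exceeds that
of $w^o$ by $P(|u^o|)$. Project $x$ on a plane containing $w$ and $w^o$. The
direction of the projection is uniform. Its length $\rho$ is independent of the
direction and has density
\[
 f_N(\rho)=(1-2/N)\,\rho\,(1-\rho^2/N)_+^{(N-4)/2}.
\]
This tends to $f(\rho)=\rho e^{-\rho^2/2}$, and is at most $\rho e^{-\rho^2/4}$ for
$N\ge8$. The disagreement region consists of two sectors of angle
$\theta=2\arcsin\sqrt t$, adjacent to the line $u^o=0$. Hence
\[
 \Delta\epsilon_g(w)=\frac1\pi\int_0^\theta d\phi\int_0^\infty
 P(\rho\sin\phi)f_N(\rho)\,d\rho .
\]
Let $A(t)$ be the same integral with $f$ in place of $f_N$. By (\ref{P}) and
monotonicity, $0<P(u)\le Cu^\delta$ for all $u>0$. So $A$ is positive and continuous
on $(0,1]$, and dominated convergence gives, as $t\to0$,
\[
 A(t)\simeq\frac{a\,\theta^{1+\delta}}{\pi(1+\delta)}
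 \int_0^\infty\rho^{\delta}f(\rho)\,d\rho\simeq b\,t^\gamma .
\]
This proves (\ref{A}). Finally,
\[
 |\Delta\epsilon_g(w)-A(t)|\le Ct^\gamma\int_0^\infty\rho^\delta|f_N-f|\,d\rho
 =o(1)\,A(t)
\]
uniformly in $t$, again by dominated convergence.

\section{Derivation of the comparison inequality}

Put $\nu=\lambda e^{-\lambda}$, and let $\langle\cdot\rangle$ be the average for any
fixed probability measure on $W$. We claim that
\begin{equation}\label{one}
 \Ex\ln\langle e^{\nu G}\rangle\le\Ex\ln\langle e^{\lambda X}\rangle .
\end{equation}
The variance $V(X)=\langle(X-\langle X\rangle)^2\rangle$ is half the average of
$(X_w-X_{w'})^2$ over independent $w,w'$. Hence $\Ex V(G)\le\Ex V(X)$. Taylor's
formula, (\ref{tilt}) and $\Ex\langle X\rangle=0$ give
\[
 \Ex\ln\langle e^{\lambda X}\rangle\ge\tfrac12\lambda^2e^{-\lambda}\,\Ex V(X).
\]
On the other hand, $v_w=\Ex(G_w-\langle G\rangle)^2\le
\max_{w'}\Ex(G_w-G_{w'})^2\le1$. Using $\ln y\le y-1$ and $e^y-1\le ye^y$, we get
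\[
 \Ex\ln\langle e^{\nu G}\rangle
 =\Ex\ln\langle e^{\nu(G-\langle G\rangle)}\rangle
 \le\langle e^{\nu^2v_w/2}-1\rangle
 \le\tfrac12\nu^2e^{\nu^2/2}\,\Ex V(G).
\]
Since $\nu^2e^{\nu^2/2}\le\lambda^2e^{-\lambda}$, (\ref{one}) follows.

Now let $F(y)=\ln\sum_we^{y_w}$. Then $F(y+z)-F(y)=\ln\langle e^z\rangle$ for the
measure proportional to $e^{y_w}$. Let $G^1,\dots,G^p$ be independent copies of $G$,
independent of the $X^\mu$. In $F(\sum_\mu\lambda X^\mu)$, replace the terms
$\lambda X^\mu$ by $\nu G^\mu$ one at a time. By (\ref{one}), applied conditionally
on the other terms, no replacement increases the expectation. Therefore
\[
 \Ex F\Big(\lambda\sum_\mu X^\mu\Big)\ge\Ex F(\nu\sqrt p\,G).
\]
The Lemma follows from $\max_w y_w\le F(y)\le\max_wy_w+\ln|W|$.

\end{document}
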